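# The Cost of Universal Clustering with Finite-State Workers: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose ℓ objects are to be clustered from the responses of crowd workers, each of whom goes through the objects in an independent random order. This paper determines how many workers exact clustering requires when a worker is an arbitrary finite-state channel with hidden state. The answer is governed by one number $C$, a Chernoff information between two-sided contexts. The required number of workers is bounded if $C=\infty$, is $(1+o(1))\log\ell/C$ if $0<C<\infty$, and is at least linear in ℓ if $C=0$. The bounded case occurs exactly when, for each pair of classes, some type of worker can never forget that one was substituted for the other. Memory can therefore remove the logarithmic cost of exact clustering, even when every response is noisy. A single decoder, which knows neither the workers nor their number of states, attains the first two bounds. With a vanishing fraction of additional responses, it runs in near-linear time.

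## I. Introduction

A person who answers a long list of questions is influenced by the earlier ones. The employer knows neither the strength of this influence nor its form. Raman and Varshney [1] formulated the resulting problem of *universal clustering*, with the aim of comparing long-term workers who have memory with temporary workers who do not. For one family of Markov workers, they found that both kinds need on the order of $\log\ell$ responses per object.

Three questions remain. Can memory ever change the order of the cost? What is the exact cost of a given crowd? Must the decoder be told what form the memory takes? We answer all three for every finite-state crowd, when the workers receive independently shuffled lists.

The guiding observation is that a worker with memory is an encoder as well as a channel. The shuffles act as interleavers, so the crowd implements a parallel concatenated code. Its constituents are unknown, random and nonlinear, and the decoder must learn them from the responses.

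### A. Prior Work

Most theory for crowdsourcing uses the memoryless model of Dawid and Skene [2]; see [3], [4]. For that model, Gao, Lu and Zhou [5] identified the optimal error exponent as an average Chernoff information. The model of [1] lets a response depend on the preceding response and on the latest response to the same class. Its decoder is built for that dependence structure, and its bounds are stated up to constants. A bounded number of responses per object is known to suffice when the employer can design coded queries about several objects [6], [7]. Here every query concerns one object.

In coding theory, recursive convolutional constituents give turbo codes an interleaving gain [8], and three or more branches give vanishing block error at low enough noise [9]. These results concern known linear encoders. Universal decoders for finite-state channels [10], [11] preserve error exponents. That guarantee is insufficient here, because even the best error probability typically decays only polynomially. Universal clustering of randomly encoded messages was studied in [12].

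We borrow several ideas. Chen and Kiefer [13] characterized mutual singularity of hidden Markov chains, and Kiefer and Sistla [14] showed that singular chains can be distinguished exponentially fast. Our Theorem 2 is a two-sided version of these facts. The decoder starts from a minimum empirical entropy rule in the style of Goppa [15]. It then runs Dawid–Skene updates on two-sided context counts, as used in universal denoising and decoding [16], [17]. Passing from approximate to exact recovery is familiar from block models [18], and the expansion argument follows Sipser and Spielman [19].

### B. Main Contributions

We define the quality $C$ of a crowd and show that it determines the sample complexity (Theorem 1). No mixing, positivity, irreducibility or better-than-chance assumption is made. In particular, no finite-state crowd has a cost such as $\log\log\ell$, $\sqrt{\log\ell}$ or $\sqrt\ell$. We also characterize the crowds of bounded cost (Theorem 2).

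We then give one universal decoder for all crowds with $C>0$ (Theorem 3), and a near-linear time version of it (Theorem 4). The converses (Theorems 5 and 6) apply even to decoders that know the crowd. Ignorance of the workers thus affects neither the regime nor the constant in front of $\log\ell$.

Finally, we quantify the value of long-term employment. Keeping each worker for $m$ tasks reduces the cost by a factor of order $\log m$ if the workers cannot forget. Otherwise the quality stays bounded in $m$ (Corollary 1).

## II. Model

### A. System

Fix a number of classes $\tau\ge2$, a finite response alphabet $\mathcal Y$, and a prior $\pi$ on $[\tau]$ with positive entries. The labels $T_1,\dots,T_\ell$ are i.i.d. with law $\pi$. Worker $j\in[n]$ receives the objects in an independent uniformly random order $\sigma_j$. At position $p$ this worker meets the label $X_{j,p}=T_{\sigma_j(p)}$ and responds with $Y_{j,p}$.

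Logarithms are natural. The positive constants $A,c$ may change from line to line. They depend on the crowd, the prior and any fixed tolerances, but not on $\ell$ or $n$.

### B. Workers

**Definition 1 (Crowd).** A *crowd* consists of a finite state set $\mathcal S$, an initial law $\mu$, and a kernel $Q(y,s'\mid x,s)$. A worker starts from $S_0\sim\mu$ and draws $(Y_p,S_p)\sim Q(\cdot,\cdot\mid X_p,S_{p-1})$. Workers are independent given their inputs, and states are not observed.

Write $Z_p=(X_p,Y_p)\in\mathcal Z=[\tau]\times\mathcal Y$ and $K=|\mathcal Z|$. Define matrices
$$M(x,y)_{s,s'}=\pi_xQ(y,s'\mid x,s),$$
and extend $M$ multiplicatively to words over $\mathcal Z$. Let $|\alpha|$ be the sum of the entries of a row vector $\alpha$, and $e_s$ the unit vector at $s$. A worker's run begins with the word $u$ with probability $|\mu M(u)|$.

The states form a Markov chain with matrix $\sum_zM(z)$. We call its reachable closed communicating classes the *types*. Type $w$ is eventually entered with probability $f_w>0$ and has stationary law $\nu_w$. A finite pool of different workers is represented by the disjoint union of their state sets.

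### C. Universal Clustering Performance

**Definition 2 (Sample Complexity).** A decoder maps $(\sigma_j,Y_j)_{j\le n}$ to a partition of $[\ell]$. Its error probability $P_e$ is the probability that this differs from the partition induced by $T$. The decoder is *universal* if it uses only $\tau$ and $\mathcal Y$ in addition to the data. The *sample complexity* $N^*(\ell,\epsilon)$ is the least $n$ for which some decoder, possibly knowing the crowd and the prior, has $P_e\le\epsilon$.

## III. Crowd Quality

### A. The Trichotomy

Consider the two-sided stationary run of type $w$. The *context* of radius $r\le\infty$ at position $p$ is
$$V_p^r=\big((X_{p+i})_{0<|i|\le r},\ (Y_{p+i})_{|i|\le r}\big).$$
Let $P^r_{w,a}$ be its law given $X_p=a$. For $0<\lambda<1$ put
$$h_\lambda(P,P')=\int (dP)^{1-\lambda}(dP')^\lambda,\qquad \mathrm{ov}(P,P')=\int\min(dP,dP').$$
We have $\mathrm{ov}\le h_\lambda\le1$, and each vanishes exactly when the laws are mutually singular. By martingale convergence, their values at $(P^r_{w,a},P^r_{w,b})$ decrease to their values at $r=\infty$.

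**Definition 3 (Crowd Quality).** The *quality* of the crowd is $C=\min_{a\ne b}C_{ab}\in[0,\infty]$, where
$$C_{ab}=\sup_{0<\lambda<1}\ -\sum_wf_w\log h_\lambda(P^\infty_{w,a},P^\infty_{w,b}).$$

**Theorem 1.** *Fix a crowd, a prior and $\epsilon\in(0,1)$. As $\ell\to\infty$,*
$$N^*(\ell,\epsilon)=\begin{cases}O(1),&C=\infty,\\[2pt] (1+o(1))\dfrac{\log\ell}{C},&0<C<\infty,\\[6pt] \Omega(\ell)\ \text{(possibly infinite)},&C=0.\end{cases}$$
*One universal decoder attains the first two bounds for all crowds and priors.*

Theorem 1 follows from Theorems 3, 5 and 6. We first identify the crowds with $C=\infty$.

### B. Workers Who Cannot Forget

**Definition 4 (Forgetting).** Type $w$ *can forget* the pair $a\ne b$ if there exist

- a state $s\in w$,
- words $u,u'$ that agree except that one label $a$ in $u$ is $b$ in $u'$, and
- nonzero vectors $0\le\alpha\le e_sM(u)$ and $0\le\alpha'\le e_sM(u')$,

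such that $|\alpha M(u_1)|=|\alpha'M(u_1)|$ for every word $u_1$.

Informally, the substitution has a positive probability of leaving no observable trace.

**Theorem 2.** *If $w$ can forget $a,b$, then $\mathrm{ov}(P^\infty_{w,a},P^\infty_{w,b})>0$. Otherwise*
$$h_{1/2}(P^r_{w,a},P^r_{w,b})\le Ae^{-cr}\quad\text{for all }r.$$
*Consequently, $C=\infty$ if and only if every pair of classes has a type that cannot forget it.*

The proof uses the following locality property, which holds even if the initial state is never forgotten.

**Lemma 1.** *In a stationary run of type $w$ and length $m$, let $\mathcal F_p$ consist of $S_0$, all responses, and all labels except $X_p$. There are numbers $\delta_r\to0$ such that, whenever $r<p\le m-r$,*
$$\mathbb E\sum_a\big|\Pr[X_p=a\mid\mathcal F_p]-\Pr[X_p=a\mid V^r_p]\big|\le\delta_r .$$

*Proof.* The numbers $I_k=I(S_0;Z_1,\dots,Z_k)$ increase to a limit $I_\infty\le\log|\mathcal S|$. By the chain rule,
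$$I(S_0;X_p\mid X_{[m]\setminus p},Y_{[m]})\le I(S_0;Z_p,\dots,Z_m\mid Z_1,\dots,Z_{p-1})\le I_\infty-I_r .$$
Also $H(X_p\mid X_{[m]\setminus p},Y_{[m]})\ge H(X_0\mid V_0^\infty)$. Therefore
$$H(X_p\mid V_p^r)-H(X_p\mid\mathcal F_p)\le H(X_0\mid V_0^r)-H(X_0\mid V_0^\infty)+I_\infty-I_r .$$
The right side tends to zero. The left side is the expected divergence between the two posteriors, so Pinsker's inequality completes the proof. ∎

We also use a consequence of [13, Theorem 7]. Let $\beta,\beta'$ be nonnegative vectors with
$$\lim_{d\to\infty}\sum_{u\in\mathcal Z^d}\min(|\beta M(u)|,|\beta'M(u)|)>0.\tag{1}$$
Then there are a word $u$ and nonzero vectors $0\le\alpha\le\beta M(u)$, $0\le\alpha'\le\beta'M(u)$ with $|\alpha M(u_1)|=|\alpha'M(u_1)|$ for all $u_1$. The cited theorem treats probability vectors, and this form follows by rescaling.

*Proof of Theorem 2.* We drop the index $w$.

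*Step 1: forgetting implies overlap.* Take $s,u,u',\alpha$ from Definition 4. Summing over prefixes $u_0$ and suffixes $u_1$ of any fixed lengths gives
$$\sum_{u_0,u_1}\min\big(|\nu M(u_0uu_1)|,|\nu M(u_0u'u_1)|\big)\ge\sum_{u_0,u_1}(\nu M(u_0))_s\,|\alpha M(u_1)|=\nu(s)|\alpha|.$$
Hence $\mathrm{ov}(P_a^r,P_b^r)\ge\nu(s)|\alpha|$ for all $r$.

*Step 2: overlap implies forgetting.* Suppose $\gamma=\min(\pi_a,\pi_b)\,\mathrm{ov}(P_a^\infty,P_b^\infty)>0$. Given $V_p^r$, the smaller of the posterior probabilities of $a$ and $b$ has expectation at least $\gamma$. Choose $r$ with $\delta_r\le\gamma/2$ and apply Lemma 1 at $p=r+1$. For every $d\ge r$,
$$\sum_{s,\ u_0\in\mathcal Z^r,\ y}\nu(s)\sum_{u\in\mathcal Z^d}\ \min_{x\in\{a,b\}}|e_sM(u_0)M(x,y)M(u)|\ge\gamma/2 .$$
Each inner sum is nonincreasing in $d$. So (1) holds for some $\beta=e_sM(u_0)M(a,y)$ and $\beta'=e_sM(u_0)M(b,y)$. The cited result supplies the words and vectors of Definition 4.

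*Step 3: zero overlap implies exponential decay.* Let $F(z)$, $z\in\mathcal Z$, be nonnegative matrices on $w$ whose sum is stochastic. Put
$$o_r(s,s')=\sum_{u\in\mathcal Z^r}\sqrt{|e_sF(u)|\,|e_{s'}F(u)|}.$$
This is at most one and is nonincreasing in $r$. Call $(s,s')$ *separated* if it tends to zero.

The quantity $o_{r+d}(s,s')$ lies between the maximum and the sum of the terms
$$\sqrt{F(u)_{s,q}F(u)_{s',q'}}\ o_d(q,q'),\qquad u\in\mathcal Z^r,\quad q,q'\in w .$$
If $(s,s')$ is separated, the lower bound shows that every $(q,q')$ with a nonzero coefficient is separated. By Cauchy–Schwarz, the coefficients sum to at most $|w|\,o_r(s,s')$. Thus $|w|\max o_r$, with the maximum over separated pairs, is submultiplicative in $r$. Since it tends to zero, it does so exponentially.

Apply this to $F=M$, and to the reversed matrices $\tilde F(z)_{s,q}=\nu(q)M(z)_{q,s}/\nu(s)$, obtaining $o_r$ and $\tilde o_r$. Expand the probability of a window over the states just before and just after its center. This shows that $\sqrt{\pi_a\pi_b}\,h_{1/2}(P_a^r,P_b^r)$ lies between the maximum and the sum of the finitely many terms
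$$\sqrt{\nu(s)\nu(s')M(a,y)_{s,q}M(b,y)_{s',q'}}\ \ \tilde o_r(s,s')\,o_r(q,q').$$
If the overlap is zero, every term tends to zero. Every nonzero term then involves a separated pair, so the sum decays exponentially.

Finally, $\mathrm{ov}\le h_\lambda$ shows that $C_{ab}=\infty$ exactly when some type has zero overlap. ∎

## IV. Universal Clustering

### A. Clustering Algorithm

Read each worker's list cyclically. For a candidate labeling $t\in[\tau]^\ell$, let $R_j^d(t)$ be the empirical law of the $\ell$ subwords of length $d$ in $(t\circ\sigma_j,Y_j)$. For a law $R$ on $\mathcal Z^d$, let $\mathsf H(R)$ be the conditional entropy of the response word given the label word.

We also define an update $\Psi_r$ on labelings. Let $v_{j,i}(t)$ be the context of radius $r$ around object $i$ in list $j$, computed with the labels $t$. It does not involve $t_i$. Let $\hat P_{j,a}$ be the empirical law of these contexts over the objects with $t_i=a$, or zero if there are none. Set
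$$\Psi_r(t)_i\in\arg\max_a\sum_{j=1}^n\log\big(\hat P_{j,a}(v_{j,i}(t))+\eta\big),\qquad\eta=K^{-4r},$$
with ties broken arbitrarily.

> **Algorithm 1 (Clustering with growing contexts).**
>
> 1. Keep at most $\lfloor\log^2\ell\rfloor$ workers, and call their number $n$. Put $k_0=\lfloor\log\log n\rfloor$ and $d=2k_0+1$.
> 2. Choose $t\in[\tau]^\ell$ minimizing $\sum_j\mathsf H(R_j^d(t))$.
> 3. For $k=k_0,\dots,\lfloor\log\ell\rfloor$, replace $t$ by $\Psi_{r_k}(t)$, where $r_k=\lceil k/\sqrt{k_0}\rceil$.
> 4. Output the partition induced by $t$.

As errors become rarer, longer contexts become reliable, and these in turn remove more errors. All rounds reuse the same responses, which is what permits a bounded $n$.

**Theorem 3.** *Let $C>0$ and $\delta>0$. There are $n_0,A,c$ such that Algorithm 1 satisfies*
$$P_e\le A(\ell^{-c}+e^{-cn})\qquad\text{whenever}\qquad n\ge\max\{n_0,\ (1+\delta)\log\ell/C\}.$$
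*If the crowd has one type, the term $e^{-cn}$ can be omitted.*

The term $e^{-cn}$ accounts for hiring an unrepresentative set of workers.

### B. Consequences of Shuffling

Let $\mathcal G$ consist of $T$ and the runs $(X_j,Y_j,S_j)_{j\le n}$, without the orders. For a tolerance $\kappa>0$, call $\mathcal G$ *regular* if the following hold.

1. Each worker $j$ enters a type $w_j$ within $\sqrt\ell$ steps.
2. Whenever $K^d\le\ell^{1/10}$, each $R_j^d(T)$ is within $\ell^{-1/4}$ in $L^1$ of the stationary law of type $w_j$ on $\mathcal Z^d$.
3. The fraction of workers of each type $w$ is within $\kappa$ of $f_w$.

Condition 2 implies that class $a$ has size $\ell_a=(\pi_a+o(1))\ell$. The next two lemmas are proved in the Appendix. Both assume $n\le\log^2\ell$.

**Lemma 2.** *Regularity fails with probability at most $A(\ell^{-1/8}+e^{-cn})$. The last term can be omitted if there is one type.*

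**Lemma 3.** *Given $\mathcal G$, the objects of each class are matched uniformly to the positions carrying that class, independently over classes and workers.*

*Suppose also that $\mathcal G$ is regular. For objects $i$ of class $a$, let $\xi_i\in[0,1]$ be a common $\mathcal G$-measurable function of the $n$ positions of $i$. Let $\Xi=\sum_i\xi_i$ and $\bar\Xi=\mathbb E[\Xi\mid\mathcal G]$. Then*
$$\operatorname{Var}(\Xi\mid\mathcal G)\le\bar\Xi+A(n/\ell)\,\bar\Xi^2 .$$

### C. Consistency of Universal Clustering

**Lemma 4 (Initialization).** *Let $C>0$ and $\kappa\le\min_wf_w/2$. Let $n\le\log^2\ell$ be sufficiently large. Given a regular $\mathcal G$, with probability at least $1-e^{-\ell}$, Step 2 makes at most $e^{-k_0}\ell$ errors after a renaming of the classes.*

*Proof.* Fix $t$. Let $W(\hat a\mid a)$ be the fraction of class $a$ to which $t$ assigns $\hat a$. Take a stationary word $(X,Y)$ of type $w$ and length $d$, and pass its labels independently through $W$ to obtain $\hat X$. Let $R_w^t$ be the law of $(\hat X,Y)$.

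By Lemma 3, the objects in a window are sampled without replacement from their classes. So the conditional mean of $R_j^d(t)$ is within $\ell^{-1/4}+O(d^2/\ell)$ of $R^t_{w_j}$.

Exchanging two objects in one list changes $R_j^d(t)$ by at most $4d/\ell$ in $L^1$. Reveal the matchings one object at a time. Any two choices for the next position can be coupled by one exchange, so the resulting martingale increments are at most $4d/\ell$. In particular, each entry of $R_j^d(t)$ has variance $O(d^2/\ell)$. Since $K^d=(\log n)^{O(1)}$,
$$\mathbb E\big[\|R_j^d(t)-R_{w_j}^t\|_1\mid\mathcal G\big]\le2\ell^{-1/4}\le n^{-1/3}.$$
Azuma's inequality over the $n\ell$ steps now shows that
$$\frac1n\sum_j\|R_j^d(t)-R_{w_j}^t\|_1\le2n^{-1/3}\tag{2}$$
fails with probability at most $\exp(-\ell n^{1/3}/(32d^2))$. For large $n$, (2) therefore holds for all $\tau^\ell$ labelings with probability at least $1-e^{-\ell}$.

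Entropy continuity gives $|\mathsf H(R)-\mathsf H(R')|\le Ad\,\|R-R'\|_1^{1/2}$. Comparing the minimizer $t$ with $T$ and using (2),
$$\frac1n\sum_j\big[\mathsf H(R_{w_j}^t)-\mathsf H(R_{w_j}^T)\big]\le Ad\,n^{-1/6}.\tag{3}$$
Index the center of the word by $0$. Since the pairs $(X_p,\hat X_p)$ are independent, each bracket equals
$$I(X;Y\mid\hat X)\ \ge\ I(X_0;Y\mid\hat X,X_{\ne0})\ =\ I(X_0;V_0^{k_0}\mid\hat X_0).$$
Put $J(a,\hat a)=\pi_aW(\hat a\mid a)$. By Pinsker's inequality, for any $a\ne b$ the last quantity is at least
$$\tfrac14\|P_{w_j,a}^{k_0}-P_{w_j,b}^{k_0}\|_1^2\ \sum_{\hat a}\min\{J(a,\hat a),J(b,\hat a)\}.$$
As $C_{ab}>0$, the norm is bounded below for some type once $k_0$ is large. That type makes up a fixed fraction of the workers. Hence (3) gives
$$\sum_{a\ne b}\sum_{\hat a}\min\{J(a,\hat a),J(b,\hat a)\}\le Ad\,n^{-1/6}.$$

The map $\hat a\mapsto\arg\max_aJ(a,\hat a)$ thus misclassifies $J$-mass at most $Adn^{-1/6}$. For large $n$ this is below $\min_a\pi_a$, so the map is onto and is a renaming. Finally, $\ell_a\le2\pi_a\ell$ and $dn^{-1/6}=o(e^{-k_0})$. ∎

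For the next lemma, fix $\delta\in(0,1/5]$ and define
$$E_r=\begin{cases}(1-\delta)C,&0<C<\infty,\\ c_0r,&C=\infty,\end{cases}$$
where $c_0>0$ is a sufficiently small constant.

**Lemma 5 (Contraction).** *There are constants $\kappa$ and $\Gamma$ with the following property. Suppose*
$$r\ge\Gamma,\qquad\Gamma r\le k\le\log\ell,\qquad n\le\log^2\ell,\qquad nE_r\ge(1+3\delta)k .$$
*Outside an event of probability $O(\ell^{-\delta})$, if $\mathcal G$ is regular, then $\Psi_r$ maps every labeling with at most $e^{-k}\ell$ errors to one with at most $e^{-k-1}\ell$ errors.*

*Proof.* Put
$$m=e^{-k}\ell\ge1,\qquad\Delta=\delta nE_r,\qquad D=\frac{\Delta}{20r\log K},\qquad g_{j,a}(v)=\log(P_{w_j,a}^r(v)+\eta).$$
We bound two exceptional sets of objects, and then show that all other objects are labeled correctly.

*Step 1: objects with a small margin.* Call an object $i$ of class $a$ *hard* if
$$\sum_j(g_{j,a}-g_{j,b})(v_{j,i}(T))\le\Delta\quad\text{for some }b\ne a.$$
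Given a regular $\mathcal G$, its contexts are independent. Their laws are pointwise at most $P^r_{w_j,a}+A\ell^{-1/4}\le P^r_{w_j,a}+\eta$. For fixed $b$ and any $\lambda\in(0,1)$, the displayed event thus has probability at most
$$e^{\Delta}\prod_j\sum_v(P_{w_j,a}^r(v)+\eta)^{1-\lambda}(P_{w_j,b}^r(v)+\eta)^\lambda\le e^\Delta\prod_j\Big[h_\lambda(P^r_{w_j,a},P^r_{w_j,b})+3K^{-r\min(\lambda,1-\lambda)}\Big].$$
Here we used subadditivity of fractional powers, Hölder's inequality, and $\sum_v\eta\le K^{-r}$.

For large $\Gamma$ and small $\kappa$, a suitable $\lambda$ makes the last product at most $e^{-nE_r}$:

- If $C_{ab}<\infty$, fix $\lambda$ nearly attaining its supremum. Each factor converges to a positive limit as $r\to\infty$, and the type frequencies are within $\kappa$ of $f$.
- If $C_{ab}=\infty$, take $\lambda=1/2$. By Theorem 2, a fixed fraction of the factors are at most $Ae^{-cr}$. The others are at most $4$.

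Since $(1-\delta)(1+3\delta)\ge1+\delta$, the expected number of hard objects is at most $\tau me^{-\delta k}$. Apply Lemma 3 and Chebyshev's inequality to each class. There are at most $m/6$ hard objects, except with probability
$$O(e^{-\delta k}/m+n/\ell)=O(\ell^{-\delta}).$$

*Step 2: objects with many corrupted contexts.* Call $i$ *exposed* to a set $B$ if, in at least $D$ lists, it lies within cyclic distance $r$ of $B\setminus\{i\}$. We claim that, with probability at least $1-1/\ell$, no set of size at most $m$ exposes more than $m/6$ objects.

Suppose some $B$ does. Add $\lceil m/6\rceil$ exposed objects to it, and pad the result to a set $U$ of size $\lfloor2m\rfloor$. In each list, reveal the positions of the elements of $U$ in a fixed order. Call a placement *close* if it falls within distance $r$ of an earlier one.

Placements that are not close are more than $r$ apart, so at most two of them lie within distance $r$ of any close one. The number of elements of $U$ that have a neighbor in $U$ within distance $r$ is therefore at most three times the number of close placements. Over all lists, there are thus at least $q=\lceil Dm/18\rceil$ close placements.

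For fixed $U$, each placement is close with conditional probability at most $2r|U|/(\ell-|U|)\le8re^{-k}$. The probability of $q$ or more is at most
$$\binom{n|U|}{q}(8re^{-k})^q\le\Big(\frac{800\,nre^{-k}}{D}\Big)^q .$$
Now $n/D=O(r)$ and $r\le k$, so the base is at most $e^{-k/2}$ for large $\Gamma$. Also $D\ge\delta\Gamma/(20\log K)\ge180$. The bound is therefore at most $e^{-5km}$. There are at most $(e\ell/2m)^{2m}\le e^{4km}$ sets $U$. Since $km=ke^{-k}\ell\ge\log\ell$, the claim follows.

*Step 3: all other objects.* Let $t$ have at most $m$ errors. In each list, these affect at most $(2r+1)m$ pairs of a label and its context. By regularity, for large $\Gamma$,
$$|\hat P_{j,a}(v)-P^r_{w_j,a}(v)|\le A(re^{-k}+\ell^{-1/4})\le\eta^2 .$$
Using the learned tables in place of $g$ thus changes any difference of two scores by at most $2n\eta\le\Delta/2$.

Changing one context changes $g_{j,a}-g_{j,b}$ by at most $2\log(1+1/\eta)\le10r\log K$. If $i$ is not exposed to the error set of $t$, its corrupted contexts change the difference by at most a further $\Delta/2$. If $i$ is not hard either, its true class wins strictly. At most $m/3<m/e$ errors remain. ∎

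*Proof of Theorem 3.* By rescaling $\delta$, we may assume $n\ge(1+5\delta)\log\ell/C$ with $\delta\le1/5$. We may also assume that $\ell$ is large and $n\le\log^2\ell$.

For large $n_0$, every round has $r_k\ge\sqrt{k_0}\ge\Gamma$ and $k/r_k\ge\sqrt{k_0}/2\ge\Gamma$. If $C<\infty$, then
$$nE_{r_k}\ge(1-\delta)(1+5\delta)\log\ell\ge(1+3\delta)k.$$
If $C=\infty$, then $nE_{r_k}\ge c_0nk/\sqrt{k_0}\ge(1+3\delta)k$.

Lemma 4 starts the iteration, and Lemma 5 applies in every round. Because Lemma 5 covers all labelings at once, the dependence between rounds is harmless. The update commutes with renaming, apart from ties. At the end there are at most $\ell e^{-\lfloor\log\ell\rfloor-1}<1$ errors. Adding the failure probabilities from Lemmas 2, 4 and 5 proves the theorem. ∎

### D. Near-Linear Time

Step 2 of Algorithm 1 is an exhaustive search. A few additional workers on shorter lists make it unnecessary on the full set of objects.

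**Theorem 4.** *Assume the hypotheses of Theorem 3, with $n\le\log^2\ell$ and $n_0$ large enough. Allow at most $n^{2/3}\ell$ additional responses, on shuffled sublists fixed in advance. Then a universal decoder with running time $\ell(\log\ell)^{O(1)}$ has $P_e\le Ae^{-c\sqrt n}+o(1)$ as $\ell\to\infty$.*

*Proof.* Put $\gamma=e^{-k_0}\ge1/\log n$ and $m_h=\lceil(1-\gamma/2)^h\ell\rceil$. Let $H$ be the first index with $m_H\le\sqrt{\log\ell}$. For $1\le h\le H$, give the first $m_h$ objects to
$$n_h=\min\{\lceil\sqrt n\,(1+\gamma h)\rceil,\ \lfloor\log^2m_h\rfloor\}$$
new workers. This uses $O(\ell\sqrt n/\gamma)\le n^{2/3}\ell$ responses.

Since $\gamma H\ge c\log\ell$, we have $n_H=\lfloor\log^2m_H\rfloor$. By Theorem 3, Algorithm 1 clusters the first $m_H$ objects correctly with probability $1-o(1)$. It takes time $\ell^{o(1)}$.

Suppose the first $m_{h+1}$ objects have been labeled with at most $\gamma m_{h+1}/e$ errors. Any extension to the first $m_h$ objects has at most $\gamma m_h(1/e+1/2)+1\le\gamma m_h$ errors. For $h\ge1$, apply $\Psi_{r_{k_0}}$ with the workers of stage $h$. Lemma 5 applies because $k_0\le\log m_h$ and $n_h\ge k_0^2$. It reduces the errors to at most $\gamma m_h/e$. At $h=0$, run Step 3 of Algorithm 1 with the original workers.

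The intermediate stages fail with total probability at most
$$\sum_hA(m_h^{-c}+e^{-cn_h})\le A\gamma^{-1}(m_H^{-c}+e^{-c\sqrt n}),$$
which has the stated form. Each update takes polylogarithmic time per response that it reads. ∎

## V. Lower Bounds on Sample Complexity

### A. Finite Quality

**Theorem 5.** *If $0<C<\infty$ and $n\le(1-\delta)\log\ell/C$ for a fixed $\delta\in(0,1)$, then every decoder has $P_e\to1$.*

Fix $a,b$ with $C_{ab}=C$. Let $\theta_j$ be the time at which worker $j$ enters a type. We reveal $\theta_j$ and $S_{j,\theta_j}$ to the decoder.

For $p>\theta_j$ with $X_{j,p}=a$, let $L_{j,p}$ be the factor by which the likelihood of worker $j$'s data changes when this label is replaced by $b$. For $p\le\theta_j$, use the lower bound $L_{j,p}=0$. Let $\mathcal L_j$ be the empirical law of $L_{j,p}$ over the positions of class $a$.

Let $\Lambda_w$ be the density of the absolutely continuous part of $P^\infty_{w,b}$ with respect to $P^\infty_{w,a}$. We regard it as a random variable under $P^\infty_{w,a}$.

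**Lemma 6.** *For each worker $j$:*

1. *$\mathcal L_j$ converges weakly, in probability, to the law of $\Lambda_{w_j}$.*
2. *For some $c_1\in(0,1)$, we have $\int\min(x,1)\,d\mathcal L_j\ge c_1$ with probability $1-O(1/\ell)$.*

The second part excludes the possibility that one exceptional worker, among a growing number, resolves all labels.

*Proof.* The time $\theta_j$ has a geometric tail. Condition on $\theta_j\le\sqrt\ell$ and on the state then entered. The remaining run has length $m\sim\ell$. It is a stationary run conditioned on its initial state, which is an event of fixed positive probability. It suffices to treat a stationary run with $S_0$ revealed.

*Part 1.* Put $\Lambda^r=P^r_{w,b}/P^r_{w,a}$. Up to the factor $\pi_a/\pi_b$, the quantities $L_p$ and $\Lambda^r(V_p^r)$ are the posterior odds of $b$ against $a$, given $\mathcal F_p$ and $V_p^r$ respectively. For either posterior, the probability that $X_p=a$ while $a$ has posterior mass below $x$ is at most $x$. For a bounded Lipschitz function $\varphi$, Lemma 1 therefore gives
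$$\mathbb E\big[\mathbf 1\{X_p=a\}\,|\varphi(L_p)-\varphi(\Lambda^r(V_p^r))|\big]\le A(x+\delta_r/x^2),\qquad r<p\le m-r.$$
For fixed $r$, the ergodic theorem gives the limiting empirical law of $\Lambda^r(V_p^r)$. By martingale convergence, $\Lambda^r\to\Lambda_w$ almost surely under $P^\infty_{w,a}$. Let $m\to\infty$, then $r\to\infty$, then $x\to0$.

*Part 2.* Since $C_{ab}<\infty$, Theorem 2 provides $s,u,u',\alpha,\alpha'$ as in Definition 4. Let $d$ be the length of $u$. Let $\mathcal E_i$ be the event that

- $S_i=s$,
- $Z_{i+1}\cdots Z_{i+d}=u$, and
- an independent coin with success probability $\alpha(S_{i+d})/M(u)_{s,S_{i+d}}$ succeeds.

For a word $u_0uu_1$ of length $m$ in which $u_0$ has length $i$,
$$\Pr[Z=u_0uu_1,\ \mathcal E_i\mid S_0]=M(u_0)_{S_0,s}|\alpha M(u_1)|=M(u_0)_{S_0,s}|\alpha'M(u_1)|\le\Pr[Z=u_0u'u_1\mid S_0].$$
If $p$ is the position of the changed label, this says that $\Pr[\mathcal E_i\mid Z,S_0]\le(\pi_b/\pi_a)L_p$. Writing $G=\sum_i\mathbf 1_{\mathcal E_i}$, we obtain
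$$\sum_{p:X_p=a}\min(L_p,1)\ge\pi_a\,\mathbb E[G\mid Z,S_0].$$
The count $G$ is a sum of local functions of a finite irreducible Markov chain and independent coins. It has mean $\nu_w(s)|\alpha|m+O(1)$ and variance $O(m)$. Hence $\Pr[G<cm]=O(1/m)$. By Markov's inequality, $\Pr[G<cm\mid Z,S_0]\le1/2$ with probability $1-O(1/m)$. In that case $\mathbb E[G\mid Z,S_0]\ge cm/2$. ∎

*Proof of Theorem 5.* Additional workers can be ignored, so take $n=\lfloor(1-\delta)\log\ell/C\rfloor$. For an object $i$ of class $a$, set
$$\xi_i=\min\Big(1,\prod_jL_{j,\sigma_j^{-1}(i)}\Big),\qquad\rho=\mathbb E[\xi_i\mid\mathcal G].$$
We first bound $\rho$ from below.

Chernoff's theorem [20] states that, for laws that are not mutually singular,
$$-\tfrac1d\log\mathrm{ov}(P^{\otimes d},P'^{\otimes d})\longrightarrow\sup_{0<\lambda<1}-\log h_\lambda(P,P').$$
Fix $\gamma>0$. If $d$ is large and $w_1,\dots,w_d$ have frequencies close enough to $f$, it follows that
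$$\mathbb E\min\Big(1,\prod_{j\le d}\Lambda_{w_j}\Big)=\mathrm{ov}\Big(\bigotimes_jP^\infty_{w_j,a},\bigotimes_jP^\infty_{w_j,b}\Big)>e^{-d(C+\gamma)},\tag{4}$$
where the $\Lambda_{w_j}$ are independent. To see this, fix a large integer $D$ and apply the theorem to the product containing $\lceil Df_w\rceil+1$ copies of each type. Its exponent is at most $(D+O(1))C$. The laws in (4) are marginals of $\lceil d/D\rceil$ such products, and taking marginals increases overlap.

Split the workers into batches of size $d$, leaving fewer than $d$ over. Call a batch *good* if
$$\int\min(1,x_1\cdots x_d)\,d\mathcal L_{j_1}\cdots d\mathcal L_{j_d}\ge e^{-d(C+\gamma)}.$$
The integrand is bounded and continuous. By (4), Lemma 2 and Lemma 6(1), a batch fails to be good with probability at most $Ae^{-cd}+o(1)$. So, except with probability $Ae^{-cd}/\gamma+o(1)$, at most a fraction $\gamma$ of the batches fail, and all workers satisfy Lemma 6(2).

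On that event, Lemma 3 and the inequality $\min(1,xy)\ge\min(1,x)\min(1,y)$ give
$$\rho\ge e^{-n(C+\gamma)}c_1^{\gamma n+d}\ge\ell^{-1+\delta/2},$$
provided $\gamma$ is small and $\ell$ is large. Since $d$ was arbitrary, $\ell\rho\to\infty$ in probability. The variance bound of Lemma 3 then gives $\sum_i\xi_i\to\infty$ in probability.

Let $\Pi$ be the posterior law of the labeling given the decoder's data. Changing the label of $i$ from $a$ to $b$ multiplies the posterior mass by at least $(\pi_b/\pi_a)\xi_i$. Hence
$$\Pi(T)\le\Big(1+\frac{\pi_b}{\pi_a}\sum_i\xi_i\Big)^{-1}\longrightarrow0\quad\text{in probability}.$$
A partition corresponds to at most $\tau!$ labelings. Therefore
$$1-P_e\le\tau!\,\mathbb E\max_t\Pi(t)\le\tau!\Big(\mathbb E\sum_t\Pi(t)^2\Big)^{1/2}=\tau!\,\big(\mathbb E\,\Pi(T)\big)^{1/2}\longrightarrow0.\qquad∎$$

### B. Zero Quality

**Theorem 6.** *If $C=0$, every decoder satisfies $1-P_e\le A(n+1)/\ell$.*

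*Proof.* Choose $a\ne b$ with $P^\infty_{w,a}=P^\infty_{w,b}$ for every $w$. Let a bar denote the merging of these two classes.

In a stationary run of any length, replacing one $a$ by $b$ does not change the law of the responses. So $I(X;Y\mid\bar X)=0$, and consequently $I(X;Y\mid\bar X,S_0)\le\log|\mathcal S|$. A run started from a fixed $s\in w$ therefore has $I(X;Y\mid\bar X)\le\log|\mathcal S|/\nu_w(s)$.

For a run started from $\mu$, reveal the run up to its entry into a type, together with the state entered. This has bounded entropy, because the entry time has a geometric tail. Thus $I(X;Y\mid\bar X)\le A$, uniformly in $\ell$. The workers are independent given $T$, so
$$I(T;\text{data}\mid\bar T)\le An.$$

If $T$ and the data were independent given $\bar T$, a decoder would succeed with probability at most $\tau!\,(1-\min(\pi_a,\pi_b))^\ell$. Data processing for the event of success gives
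$$(1-P_e)(c\ell-\log\tau!)\le An+\log2.\qquad∎$$

## VI. Reductions to Particular Worker Models

### A. Temporary and Markov Workers

For memoryless types, only the central response in a context is informative. The quality $C$ is then the exponent of [5].

The long-term workers of [1] are finite-state: the state holds the latest class and the latest response to each class. If all response probabilities are positive, they can forget every pair, because one further object of each class overwrites the state. Hence $C<\infty$, and Theorem 1 gives their exact cost under shuffling whenever $C>0$. The same holds for their extension to longer memory.

As an example, take the inertial worker used in the converse of [1], with two equally likely classes. It repeats its latest binary response to the current class with probability $1-q$, where $0<q<1/2$. Write $W$ for this binary symmetric kernel.

The likelihood ratio depends only on the central response and on the nearest earlier and later response to each class. The two earlier responses are independent and uniform. By symmetry and log-convexity, $\lambda=1/2$ is optimal, and
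$$h_{1/2}=\frac14\sum_y\Big(\sum_{y_-,y_+}\sqrt{W(y\mid y_-)W(y_+\mid y)W(y_+\mid y_-)}\Big)^2=\frac{(1-q)(1+2q)^2}{2}.$$
Therefore
$$N^*(\ell,\epsilon)\sim\frac{\log\ell}{\log2-\log\big((1-q)(1+2q)^2\big)}.$$

### B. Workers of Bounded Cost

Take two classes. Let the state $s$ be the parity of the number of objects of class 1 seen so far. Let the worker report the wrong class with probability $q_s\in(0,1/2)$.

If $q_0=q_1=q$, this is a memoryless worker, and $C=-\log(2\sqrt{q(1-q)})$ is finite.

If $q_0\ne q_1$, words differing in one label always lead to different states, and these states have different response laws. The worker cannot forget, so a fixed number of workers achieves $P_e\to0$. An arbitrarily small dependence on the past thus changes the order of the cost. The number of workers required is not uniform as $q_1\to q_0$.

### C. The Value of Tenure

Suppose each list is handled by a succession of independent workers, each answering $m$ consecutive questions. This is again a crowd, with a counter added to the state. Mark the last response of each session, which tells the decoder nothing new. Let $C^{(m)}$ be the resulting quality. The case $m=1$ describes temporary workers.

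**Corollary 1.** *Suppose the state chain is irreducible, and every response has positive probability for every state and class. As $m\to\infty$,*
$$C^{(m)}=\begin{cases}\log m+O(1),&C=\infty,\\ O(1),&C<\infty.\end{cases}$$

*Proof.* Sessions are independent, and the marks reveal the position within a session. So $h_\lambda$ and $\mathrm{ov}$ are averages, over $p\in[m]$, of their values at position $p$ of one session.

At $p=m$, positivity of the response probabilities bounds the overlap below by a constant. Hence $C^{(m)}\le\log m+O(1)$.

The law of a session is at most a constant times the stationary law. If $C=\infty$, Theorem 2 therefore bounds $h_{1/2}$ at position $p$ by $Ae^{-c\min(p-1,m-p)}$. The average is $O(1/m)$, so $C^{(m)}\ge\log m-O(1)$.

If $C<\infty$, take a pair that can be forgotten, using a state $s$ and words of length $d$. Step 1 of Theorem 2, started from $\mu$, bounds the average overlap below by
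$$\frac{|\alpha|}{m}\sum_{i=0}^{m-d}\Pr[S_i=s].$$
This tends to $|\alpha|\nu(s)>0$. ∎

## VII. Conclusion

For finite-state crowds working on shuffled lists, the cost per object of exact clustering is bounded, logarithmic with an explicit constant, or at least linear. The logarithm arises precisely because workers can forget a substitution. A decoder that learns longer contexts as its labels improve attains the bounded and logarithmic costs without a model of the workers' memory.

The results hold for each fixed crowd, and the constants are not uniform over crowds. In the bounded regime we have determined the order of the cost but not the least sufficient number of workers. The lower bounds concern independent shuffles. What designed or adaptive orders can achieve remains open.

## Appendix: Concentration of Empirical Distributions

*Proof of Lemma 2.* The entry time into a type has a geometric tail, which gives condition 1.

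For condition 2, extend the run beyond $\ell$ and fix $u\in\mathcal Z^d$. The variables
$$\mathbf 1\{Z_{p+1}\cdots Z_{p+d}=u\}-|e_{S_p}M(u)|$$
are centered, and are uncorrelated at lags of at least $d$. Their sum over $0\le p<\ell$ has second moment at most $2d\ell$.

In a finite Markov chain, the number of visits to $s$ before time $\ell$ differs from $\ell\nu_w(s)$ by $O(\sqrt\ell)$ in $L^2$, where $w$ is the closed class entered. Reading the list cyclically affects at most $d$ words. The expected $L^1$ distance in condition 2 is therefore $O(K^d\sqrt{d/\ell})$. Markov's inequality and a union bound over $j$ and $d$ give failure probability $O(\ell^{-1/8})$.

For condition 3, the class frequencies are within $\ell^{-1/4}$ of $\pi$ with probability $1-O(\ell^{-1/2})$. Given such a $T$, the workers are i.i.d., and any fixed initial segment of a list is asymptotically i.i.d. with law $\pi$. So the conditional probability of entering $w$ within $\sqrt\ell$ steps is at least $f_w-o(1)$. Since $\sum_wf_w=1$, it equals $f_w+o(1)$. Hoeffding's inequality completes the proof. With one type, condition 3 follows from condition 1. ∎

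*Proof of Lemma 3.* Given $T$, a run depends on $\sigma_j$ only through $X_j$, and all orders producing the same $X_j$ are equally likely. This proves the first assertion.

In each list, two distinct objects of class $a$ occupy a uniform pair of distinct positions of that class. This law is at most $\ell_a/(\ell_a-1)$ times the product of its marginals. Hence, for $i\ne i'$,
$$\mathbb E[\xi_i\xi_{i'}\mid\mathcal G]\le\Big(1+\frac1{\ell_a-1}\Big)^n\mathbb E[\xi_i\mid\mathcal G]^2\le(1+An/\ell)\,\mathbb E[\xi_i\mid\mathcal G]^2 .$$
Summing over pairs and using $\xi_i^2\le\xi_i$ gives the variance bound. ∎
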